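# Fast-Lipschitz Optimization without Smoothness, Contractivity or Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fast-Lipschitz problem is solved by computing the fixed point of its constraints. The general qualifying condition of Jakobsson, Fischione and Weeraddana certifies this property when the data are smooth, the constraints are contractive, the objective is monotonic, and certain sign and norm bounds hold. This paper removes all four requirements. For locally Lipschitz data, it is enough that the limiting constraint gradients have no eigenvalue in $[1,\infty)$ and that the associated multipliers are positive. No convex hull of gradients is taken. The solution can still be computed at a linear rate without dual variables. An additional spectral condition on the faces of the bounding box replaces the usual assumption on the location of the optimum, and gives a lower bound on the optimality gap that is exact for affine problems. The multiplier condition is shown to be sharp: not a single further pair of gradients can be admitted. The results settle the two extensions, to non-smooth problems and to general cones, proposed by those authors.

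## I. Introduction

In Fast-Lipschitz optimization, an objective $f_0(x)$ is maximized subject to $x\le f(x)$, and the structure of the problem forces every constraint to be active at the optimum. The problem then reduces to the equation $x=f(x)$. This is valuable in networks, where each node can evaluate its own component of $f$ but the exchange of dual variables is expensive.

The subject grew out of radio power control. Yates [3] showed that minimal transmit powers are given by the fixed point of a standard interference function, and Sung and Leung [4] extended the convergence theory to type-II standard functions. Fischione [2] introduced Fast-Lipschitz problems together with the first *qualifying conditions*, which are tests on $\nabla f$ and $\nabla f_0$ that certify optimality of the fixed point. Jakobsson, Fischione and Weeraddana [1] unified these tests in a general qualifying condition (GQC). Jakobsson and Fischione [5] later applied GQC to power control after logarithmic and diagonal changes of variables, and derived a further condition for differentiable problems. The concluding section of [1] asks whether the theory extends to non-smooth constraints, and to objective gradients in cones other than the orthant.

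Spectral conditions also have a history in fixed point theory. Kellogg [6] proved that a smooth self-map of a convex body has a unique fixed point if $1$ is never an eigenvalue of its derivative and no fixed point lies on the boundary; see also [7]. Gale and Nikaidô [8] obtained injectivity on a box from positive principal minors. For non-smooth maps, Kovalev and Onninen [9] proved local invertibility, and global invertibility on $\mathbb R^n$, when the derivative uniformly avoids negative eigenvalues and has controlled distortion. These results concern equations, and do not address optimality.

In this paper we strengthen the main theorem of [1]. Specifically, we 1) replace GQC by a weaker condition that needs no smoothness, contractivity or monotonicity, 2) prove optimality over the bounding box without prior knowledge of where the optimum lies, and 3) show in what sense the new condition cannot be relaxed.

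Section II recalls the framework. Section III states and proves the main theorem and its sharpness. Section IV derives special cases, including GQC. Section V treats other problem forms, Section VI gives examples, and Section VII concludes.

## II. Preliminaries

### A. Notation

Inequalities and the absolute value $|A|$ are element-wise. Gradients are transposed Jacobians, $[\nabla f]_{ij}=\partial f_j/\partial x_i$. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|A\|_\infty$ for the largest absolute row sum, and $\rho(A)$ for the spectral radius. The vector of ones is $\mathbf 1$, and $e_i$ are the unit vectors.

We use four standard facts about Lipschitz maps [11].

- They are differentiable almost everywhere (a.e.).
- Between spaces of equal dimension, they map null sets to null sets.
- The gradient of a scalar Lipschitz function vanishes a.e. on each level set.
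- On a convex set with non-empty interior, an a.e. bound on the gradient norm, or on a directional derivative, can be integrated along every segment. This follows by mollification.

### B. Vector optimization and Pareto optimality

A point $x$ *dominates* $x'$ if $f_0(x)\ge f_0(x')$ and $f_0(x)\ne f_0(x')$. A feasible point is *Pareto optimal* if no feasible point dominates it. For a weight $\mu>0$, every maximizer of the *scalarized* objective $\mu^Tf_0$ is Pareto optimal. If one point is the only maximizer for all $\mu>0$, it dominates all other feasible points and is the unique Pareto optimal point.

### C. Fast-Lipschitz optimization

Throughout, $f:\mathbb R^n\to\mathbb R^n$ and $f_0:\mathbb R^n\to\mathbb R^m$ are locally Lipschitz. The *bounding box* $\mathcal D=\{x:a\le x\le b\}$, where $a<b$, satisfies $f(\mathcal D)\subseteq\mathcal D$, and $\Pi$ is the Euclidean projection onto it. We put
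$$h(x)=x-f(x),\qquad \mathcal F=\{x\in\mathcal D: x\le f(x)\}.$$

**Definition 1.** Let $\mathbb A,\mathbb B$ partition $\{1,\dots,n\}$. The problem in *Fast-Lipschitz form* is
$$\max\ f_0(x)\quad\text{s.t.}\quad x_i\le f_i(x)\ \ (i\in\mathbb A),\qquad x_i=f_i(x)\ \ (i\in\mathbb B),\tag{1}$$
and its *boxed version* is
$$\text{problem (1) with the extra constraint } x\in\mathcal D.\tag{2}$$

**Definition 2.** Either problem is *Fast-Lipschitz* if $f$ has exactly one fixed point $x^\star$ in $\mathcal D$, and $x^\star$ is the unique Pareto optimal point.

In [1] it is assumed that no candidate for optimality lies outside $\mathcal D$, and the KKT conditions are applied to (1) with no multipliers for the box. The assumption is thus used in the following form.

> **(H)** For every $\mu>0$, the scalarized problem (1) has a maximizer, and all its maximizers belong to $\mathcal D$.

Write $A=\nabla f(x)$, $C=\nabla f_0(x)$ and $q(C)=\min_j\,(\min_iC_{ij}/\max_iC_{ij})$.

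| | General Qualifying Condition of [1] |
|---|---|
| GQC.a | $C\ge0$ with non-zero rows |
| GQC.b | $A$ has norm less than one in some matrix norm |
| | *For some $k\in\{1,2,\dots,\infty\}$:* |
| GQC.c | $A^k\ge0$, if $k<\infty$ |
| GQC.d | $\Vert\sum_{l=1}^{k-1}A^l\Vert_\infty<q(C)$, if $k>1$ |

**Theorem 3** ([1, Theorem 7]). *Let $f$ and $f_0$ be continuously differentiable. If (H) holds and GQC holds on $\mathcal D$, then problem (1) is Fast-Lipschitz.*

Continuity of the gradients is implicit in [1], for instance in the proof of its Lemma 10.

## III. A spectral qualifying condition

Subsection III.A states the new condition and the main theorem. Subsection III.B provides a substitute for contractivity, Subsection III.C proves the theorem, and Subsection III.D shows that it is sharp.

### A. New qualifying condition

Fix any null set $Z$ outside which $f$ and $f_0$ are differentiable.

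**Definition 4.** The set $\Sigma(x)$ of *gradient pairs* at $x$ consists of all limits of $(\nabla f(x^k),\nabla f_0(x^k))$ with $x^k\to x$ and $x^k\notin Z$. When $I-A$ is invertible, the *multiplier matrix* of a pair $(A,C)$ is
$$\Lambda=(I-A)^{-1}C.$$

For continuously differentiable data, $\Sigma(x)$ contains only $(\nabla f(x),\nabla f_0(x))$. In general, $\Sigma$ is locally bounded and has a closed graph. The union of $\Sigma(x)$ over a compact set is therefore compact. Also, any neighborhood of $\Sigma(x)$ contains the gradients at all points outside $Z$ that are sufficiently close to $x$.

| | Spectral Qualifying Condition, for all $(A,C)\in\Sigma(x)$ | Required at |
|---|---|---|
| SQC.a | $A$ has no eigenvalue in $[1,\infty)$ | $x\in\mathcal D$ |
| SQC.b | $\Lambda\ge0$ with non-zero rows | $x\in\mathcal F$ |
| SQC.c | No principal submatrix $A_{SS}$ with $S\supseteq\{i:a_i<x_i<b_i\}$ has an eigenvalue in $[1,\infty)$ | $x\in\mathcal F$ |

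Negative and non-real eigenvalues may be arbitrarily large, and $C$ may have negative entries. In the interior of $\mathcal D$, SQC.c repeats SQC.a. It is needed only for problem (2).

Under SQC.a, compactness gives a finite constant
$$K=\max\{\|(I-tA)^{-1}\|:\ t\in[0,1],\ x\in\mathcal D,\ (A,C)\in\Sigma(x)\}.$$
Let $L$ be a Lipschitz constant of $f$ on $\mathcal D$. If SQC.b also holds, then for each $\mu>0$,
$$\ell_i(\mu)=\min\{[\Lambda\mu]_i:\ x\in\mathcal F,\ (A,C)\in\Sigma(x)\}>0.$$
Note that $\mathcal F$ is compact and contains $a$.

**Theorem 5.** *Assume SQC.a.*

1. *The map $f$ has exactly one fixed point $x^\star\in\mathcal D$. There are a constant $\kappa$ and a map $T:\mathcal D\to\mathcal D$, composed of finitely many evaluations of $f$ and convex combinations, such that*
$$\|x-x^\star\|\le\kappa\|x-f(x)\|,\qquad \|T(x)-x^\star\|\le\tfrac12\|x-x^\star\|\qquad(x\in\mathcal D).$$
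*The constant $\kappa$, the number of evaluations and the weights depend only on $K$ and $L$.*

2. *If SQC.b and (H) hold, then problem (1) is Fast-Lipschitz.*

3. *If SQC.b and SQC.c hold, then problem (2) is Fast-Lipschitz, with or without (H). Moreover, for all $\mu>0$ and $x\in\mathcal F$,*
$$\mu^T\big(f_0(x^\star)-f_0(x)\big)\ \ge\ \ell(\mu)^T\big(f(x)-x\big)\ \ge\ \frac{\min_i\ell_i(\mu)}{\kappa}\,\|x-x^\star\|.\tag{3}$$

*Proof.* See Subsection III.C. ∎

**Remark 6.** Part 2 contains Theorem 3, by Proposition 13 below. For smooth contractions satisfying (H), the sufficiency of positive multipliers is already implicit in the KKT argument of [1]. That argument does not carry over to the present setting. Clarke's calculus [10] uses convex hulls of gradients, on which SQC can fail (Subsection VI.B). Furthermore, without (H), positive multipliers do not suffice even for smooth contractions (Subsection VI.C).

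For affine data, the first inequality in (3) is an equality.

### B. Fixed point properties

The next lemma replaces one contraction by a finite chain of contractions. It combines the classical method of continuity with the resolvent identity of nonlinear semigroup theory. For $n\ge2$, its last assertion also follows from [9, Theorem 1], whose proof uses the same homotopy to the identity. We also need the statement on convex sets, where the fixed point may lie on the boundary.

**Lemma 7.** *Let $X\subseteq\mathbb R^n$ be closed and convex with non-empty interior. Let $p:X\to X$ be $L$-Lipschitz, and suppose that for a.e. $x\in X$,*
$$\|(I-t\nabla p(x))^{-1}\|\le K\quad\text{for all }t\in[0,1].\tag{4}$$
*Then $p$ has a unique fixed point $x^\star$, and $\|x-x^\star\|\le\kappa\|x-p(x)\|$ on $X$, where $\kappa=\kappa(K,L)$. If $X=\mathbb R^n$, then $x\mapsto x-p(x)$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$.*

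*Proof.* Taking $t=0$ shows that $K\ge1$. Let $N=\max\{1,\lceil 2KL\rceil\}$, $t_j=j/N$ and $\theta_j=1/(N-j)$. We prove by induction on $j=0,\dots,N$ that, for every $z\in X$, the equation
$$x=t_jp(x)+(1-t_j)z\tag{5}$$
has a unique solution $R_j(z)\in X$, and that $R_j$ is $K(1-t_j)$-Lipschitz. For $j=0$ we have $R_0(z)=z$.

Assume the claim for some $j<N$. Since
$$t_{j+1}p(x)+(1-t_{j+1})z=t_jp(x)+(1-t_j)\big[\theta_jp(x)+(1-\theta_j)z\big],$$
and the bracket lies in $X$, the solutions at level $j+1$ are exactly the fixed points of
$$x\mapsto R_j\big(\theta_jp(x)+(1-\theta_j)z\big).\tag{6}$$
This self-map of $X$ has Lipschitz constant at most $K(1-t_j)\theta_jL=KL/N\le\frac12$. Banach's theorem therefore defines $R=R_{j+1}$. With $t=t_{j+1}$, (6) gives
$$\|R(z)-R(z')\|\le\tfrac12\|R(z)-R(z')\|+K(1-t)\|z-z'\|,$$
so $R$ is $2K(1-t)$-Lipschitz. If $t=1$, this completes the step.

If $t<1$, we must remove the factor $2$. The Lipschitz map $G(x)=(x-tp(x))/(1-t)$ satisfies $G(R(z))=z$. Let $E$ be the null set consisting of $\partial X$ and the points where $p$ is not differentiable or (4) fails. Then $R^{-1}(E)\subseteq G(E)$ is null. The chain rule thus applies at a.e. $z$ and gives
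$$\nabla R(z)=(1-t)\big(I-t\nabla p(R(z))\big)^{-1}.$$
By (4) and convexity of $X$, the map $R$ is $K(1-t)$-Lipschitz. This closes the induction. At level $N$, (5) is the fixed point equation, so $x^\star$ exists, is unique, and $R_N\equiv x^\star$.

Next, fix $z$ and put $\delta_j=\|R_j(z)-z\|$. Since (6) is a $\frac12$-contraction,
$$\delta_{j+1}\le2\big\|R_j\big(z+\theta_j(p(z)-z)\big)-z\big\|\le2\delta_j+\frac{2K}{N}\|p(z)-z\|.$$
As $\delta_0=0$, the error bound holds with $\kappa=2^{N+1}K/N$.

Finally, let $X=\mathbb R^n$. Applying the above to $p+y$ shows that $x-p(x)=y$ has a unique solution $g(y)$ for every $y$. The error bound at $g(y')$ gives $\|g(y')-g(y)\|\le\kappa\|y'-y\|$. ∎

Truncating the iterations (6) gives an algorithm. Fix an integer $M$, let $T_0(z)=z$, and define $T_{j+1}(z)=x^M$, where
$$x^0=z,\qquad x^{l+1}=T_j\big(\theta_jp(x^l)+(1-\theta_j)z\big).\tag{7}$$

**Lemma 8.** *In the setting of Lemma 7, there is $M=M(K,L)$ such that $\|T_N(z)-x^\star\|\le\frac12\|z-x^\star\|$ for all $z\in X$.*

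*Proof.* Suppose that $\|T_j(u)-R_j(u)\|\le\varepsilon_j\|u-x^\star\|$ on $X$, with $L\varepsilon_j\le\frac14$. This is true for $j=0$ with $\varepsilon_0=0$.

Put $d=\|z-x^\star\|$ and $r_l=\|x^l-R_{j+1}(z)\|$. Since $R_{j+1}(x^\star)=x^\star$, we have $\|R_{j+1}(z)-x^\star\|\le Kd$ and $r_0\le(K+1)d$. The argument of $T_j$ in (7) is within $Lr_l+(KL+1)d$ of $x^\star$. Comparing (7) with the contraction (6) gives
$$r_{l+1}\le\tfrac12r_l+\varepsilon_j\big(Lr_l+(KL+1)d\big)\le\tfrac34r_l+(KL+1)\varepsilon_jd.$$
Hence the error estimate holds at level $j+1$ with
$$\varepsilon_{j+1}=(K+1)(3/4)^M+4(KL+1)\varepsilon_j.$$
The numbers $\varepsilon_1,\dots,\varepsilon_N$ defined by this recursion tend to zero as $M\to\infty$. Choose $M$ so that all $L\varepsilon_j\le\frac14$ and $\varepsilon_N\le\frac12$, and recall that $R_N\equiv x^\star$. ∎

With $p=f$, node $i$ carries out (7) by evaluating $f_i$ and averaging its own stored values. One application of $T_N$ costs $M+\dots+M^N$ evaluations, which can be very large. When $f$ is a contraction, plain iteration remains preferable.

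### C. Proof of Theorem 5

Part 1 follows from Lemmas 7 and 8 with $X=\mathcal D$, $p=f$ and $T=T_N$. Parts 2 and 3 are proved in the following steps.

1. The residual $h$ is a local coordinate system (Lemma 9).
2. The objective is increasing in these coordinates (Lemma 10).
3. Under SQC.c, the residual can be increased without leaving $\mathcal F$ (Lemma 11).
4. Consequently, no point other than $x^\star$ is a maximizer.

SQC.a is assumed throughout. To localize $f$ while preserving the spectral condition, we use a slowly varying cutoff. Choose a smooth $\zeta:\mathbb R\to[0,1]$ with $|\zeta'|\le1$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[0,\infty)$. Let $\chi_\varepsilon(x)=\zeta(\varepsilon\log(\|x\|/\varepsilon))$ and $\chi_\varepsilon(0)=1$. This function is smooth, equals $1$ near the origin, vanishes for $\|x\|\ge\varepsilon$, and satisfies $\|x\|\,\|\nabla\chi_\varepsilon(x)\|\le\varepsilon$.

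For $\hat x\in\mathcal D$, define the globally Lipschitz map
$$p(x)=\hat x+\chi_\varepsilon(x-\hat x)\big(f(x)-f(\hat x)\big).\tag{8}$$

**Lemma 9.** *For sufficiently small $\varepsilon$, the map $x\mapsto x-p(x)$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$ that agrees with $h-h(\hat x)$ near $\hat x$. If SQC.c holds at $\hat x$, there is also a constant $\kappa'$ such that*
$$\|x-\hat x\|\le\kappa'\|x-\Pi(p(x))\|\qquad(x\in\mathcal D).\tag{9}$$

*Proof.* Let $L'$ be a Lipschitz constant of $f$ near $\hat x$. For $x\notin Z$, the product rule gives
$$\|\nabla p(x)-\chi_\varepsilon(x-\hat x)\nabla f(x)\|\le L'\varepsilon.$$
As $\varepsilon\to0$, the distance from $\nabla p(x)$ to the compact set
$$\mathcal M=\{\tau A:\ \tau\in[0,1],\ (A,C)\in\Sigma(\hat x)\}$$
therefore tends to zero, uniformly in $x\notin Z$. By SQC.a, $I-tB$ is invertible for all $B\in\mathcal M$ and $t\in[0,1]$. By compactness, these inverses are uniformly bounded for $B$ in a neighborhood of $\mathcal M$. So Lemma 7 applies to $p$ on $\mathbb R^n$. Where $\chi_\varepsilon=1$, we have $x-p(x)=h(x)-h(\hat x)$.

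For (9), note that $\|p(x)-\hat x\|\le L'\varepsilon$. For small $\varepsilon$, the projection does not alter any component $p_i$ with $a_i<\hat x_i<b_i$. Every other component of $\Pi\circ p$ is a truncation of $p_i$, so a.e. its gradient is $\nabla p_i$ or $0$. Hence $\nabla(\Pi\circ p)=\nabla p\,\Theta$ a.e., where $\Theta$ is the diagonal indicator matrix of a set $S\supseteq\{i:a_i<\hat x_i<b_i\}$ that may depend on the point.

The non-zero eigenvalues of $A\Theta$ are those of $A_{SS}$. By SQC.c, $I-tB\Theta$ is thus invertible for all $B\in\mathcal M$, all $t\in[0,1]$ and each of the finitely many such $\Theta$. The same compactness argument lets us apply Lemma 7 to $\Pi\circ p$ on $\mathcal D$. Its fixed point is $\hat x$, and (9) follows. ∎

**Lemma 10.** *Let $\hat x\in\mathcal D$, $\mu\in\mathbb R^m$ and $v\in\mathbb R^n$. Suppose that $\Lambda\mu>v$ for all pairs in $\Sigma(\hat x)$, and put $\varphi=\mu^Tf_0-v^Th$. Then $h$ maps some open neighborhood $U$ of $\hat x$ homeomorphically onto a ball $V$ centered at $h(\hat x)$, and*
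$$x\in U,\quad h(x)\ge h(\hat x),\quad h(x)\ne h(\hat x)\quad\Longrightarrow\quad\varphi(x)>\varphi(\hat x).$$

*Proof.* By Lemma 9, every sufficiently small open ball $V$ centered at $h(\hat x)$ is the bi-Lipschitz image under $h$ of a neighborhood $U$, and $U$ shrinks to $\hat x$ with $V$. The function $\Phi=\varphi\circ h^{-1}$ is Lipschitz on $V$.

Almost every $y\in V$ is a point of differentiability of $\Phi$ and lies outside the null set $h(Z\cap U)$. Differentiating $\varphi=\Phi\circ h$ at $x=h^{-1}(y)$ gives
$$\nabla\Phi(y)=(I-\nabla f(x))^{-1}\nabla f_0(x)\mu-v.\tag{10}$$
Since $\Sigma(\hat x)$ is compact, we can shrink $V$ so that $\nabla\Phi\ge\gamma\mathbf 1$ a.e. for some $\gamma>0$. As $V$ is convex, it follows that $\varphi(x)-\varphi(\hat x)\ge\gamma\mathbf 1^T(h(x)-h(\hat x))>0$. ∎

Following a straight line in the coordinates $h$ may lead out of the box. The next lemma provides a path that stays inside.

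**Lemma 11.** *Let SQC.c hold at $\hat x\in\mathcal F$, and put $s=f(\hat x)-\hat x$. For all small $\tau>0$ there are points $x^\tau\in\mathcal F$ such that $h(x^\tau)\ge h(\hat x)+\tau s$, and $x^\tau\to\hat x$ as $\tau\to0$.*

*Proof.* Take $p$ from Lemma 9. By Brouwer's theorem, there is $x^\tau\in\mathcal D$ with $x^\tau=\Pi(p(x^\tau)+\tau s)$. Since $\Pi$ is non-expansive, (9) gives $\|x^\tau-\hat x\|\le\kappa'\tau\|s\|$. For small $\tau<1$ the cutoff therefore equals $1$ at $x^\tau$, so
$$x^\tau=\Pi\big(f(x^\tau)-(1-\tau)s\big).$$
Because $s\ge0$ and $f(x^\tau)\le b$, the projection can only raise components to their lower bounds. Because also $a\le f(x^\tau)$, we obtain
$$f(x^\tau)-(1-\tau)s\le x^\tau\le f(x^\tau).$$
The right inequality says that $x^\tau\in\mathcal F$. The left one says that $h(x^\tau)\ge-s+\tau s=h(\hat x)+\tau s$. ∎

*Proof of part 2.* Fix $\mu>0$, and let $\hat x$ be any maximizer of the scalarized problem (1). By (H), such a point exists and lies in $\mathcal F$. Suppose that $s=f(\hat x)-\hat x\ne0$. By SQC.b, Lemma 10 applies with $v=0$. For small $\tau>0$, the point $x\in U$ with $h(x)=-(1-\tau)s$ satisfies all inequality and equality constraints, and has a larger objective value. This is a contradiction. Hence $\hat x=x^\star$ for every $\mu>0$, and the claim follows from Subsection II.B. ∎

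*Proof of part 3.* Fix $\mu>0$ and $\sigma\in(0,1)$, and let $v=\sigma\ell(\mu)$. Then $\Lambda\mu>v$ for all gradient pairs at points of $\mathcal F$. Let $\hat x$ maximize $\varphi=\mu^Tf_0-v^Th$ over the compact set $\mathcal F$.

If $\hat x\ne f(\hat x)$, Lemmas 10 and 11 give $x^\tau\in\mathcal F$ with $\varphi(x^\tau)>\varphi(\hat x)$, which is impossible. So $\hat x=x^\star$. Since $h(x^\star)=0$,
$$\mu^Tf_0(x)+\sigma\ell(\mu)^T(f(x)-x)\le\mu^Tf_0(x^\star)\qquad(x\in\mathcal F).$$
Letting $\sigma\to1$ gives the first inequality in (3). The second follows from part 1, since $f(x)-x\ge0$.

The feasible set of (2) is a subset of $\mathcal F$ that contains $x^\star$. By (3), $x^\star$ is the only maximizer over it for every $\mu>0$. ∎

### D. Sharpness

In this subsection all constraints are inequalities.

**Theorem 12.** *Let $(A,C)$ be any pair that satisfies SQC.a and violates SQC.b.*

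1. *There are data satisfying (H), SQC.a and SQC.c, in which every gradient pair other than $(A,C)$ satisfies SQC.b, and for which neither (1) nor (2) is Fast-Lipschitz.*
2. *If $\rho(|A|)<1$, there is a problem (2) whose only gradient pair is $(A,C)$ and which is not Fast-Lipschitz.*

*Proof.* Some row $i$ of $\Lambda=(I-A)^{-1}C$ is zero or has a negative entry. Choose $\mu>0$ with $[\Lambda\mu]_i\le0$. In both constructions below, $x^\star=0$ is interior to $\mathcal D$, the map $h$ is a homeomorphism, and
$$f_0(x)=f_0(0)+\Lambda^Th(x)\quad\text{near }0.\tag{11}$$
For small $\tau>0$, the feasible point $h^{-1}(-\tau e_i)\ne0$ is then at least as good as $0$ for the weight $\mu$. If the scalarized problem has a maximizer, it therefore has one other than $0$, and that point is Pareto optimal. Maximizers exist for (2) by compactness, and for (1) under (H). It remains to construct the data.

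For part 2, let $w=(I-|A|^T)^{-1}\mathbf 1>0$. Take $\mathcal D=[-w,w]$, $f(x)=A^Tx$ and $f_0(x)=C^Tx$. Then $f(\mathcal D)\subseteq\mathcal D$ because $|A|^Tw\le w$, and (11) holds.

For part 1, take $\mathcal D=[-1,1]^n$ and $f(x)=\chi_\varepsilon(x)A^Tx$. For small $\varepsilon$, this map sends $\mathcal D$ into itself and vanishes near $\partial\mathcal D$ and outside $\mathcal D$. The proof of Lemma 9 shows that SQC.a holds and that $h$ is bi-Lipschitz on $\mathbb R^n$. SQC.c holds because $\nabla f=0$ on $\partial\mathcal D$.

Choose $t>0$ so that all entries of $\Lambda_0=\Lambda+t\mathbf 1\mathbf 1^T$ are at least $2$. Define
$$\psi(y)=\max\big\{0,\ \min\{\eta-t\mathbf 1^Ty,\ 2\eta-\max_j|y_j|\}\big\},\qquad \Psi(y)=\Lambda_0^Ty+\psi(y)\mathbf 1,$$
and let $f_0=\Psi\circ h$. Here $\eta\in(0,\frac12)$ is so small that $\chi_\varepsilon=1$ on a neighborhood of $h^{-1}([-2\eta,2\eta]^n)$. Near the origin $\psi(y)=\eta-t\mathbf 1^Ty$, which gives (11).

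The function $\psi$ is piecewise affine, with gradients $0$, $\pm e_j$ and $-t\mathbf 1$. The multiplier matrices are the corresponding matrices $\Lambda_0+\nabla\psi\,\mathbf 1^T$. They are strictly positive except when $\nabla\psi=-t\mathbf 1$. That case occurs only for $h(x)\in[-2\eta,2\eta]^n$, where $\nabla f=A$, and its gradient pair is $(A,(I-A)\Lambda)=(A,C)$.

Finally, a feasible $x\notin\mathcal D$ has $h(x)=x\le0$ and $f_0(x)=\Lambda_0^Tx\le0<f_0(0)$. Together with compactness of $\mathcal F$, this proves (H). ∎

By part 1, no pair can be added to SQC.b. By part 2, in the range $\rho(|A|)<1$, every valid test for (2) that examines gradient pairs one at a time is a special case of SQC.

The excluded ray in SQC.a cannot be made smaller either. For $t\ge1$, the map $f(x)=\Pi(tx)$ with $\mathcal D=[-1,1]$ has only the gradients $0$ and $t$, and it fixes $-1$, $0$ and $1$. For $t>1$, the objective $f_0=h$ even satisfies SQC.b and (H). Subsection VI.C shows that SQC.c cannot be omitted from part 3 of Theorem 5.

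## IV. Special cases of SQC

We first recover the condition of [1]. The factorization used here is taken from [1, Lemma 15].

**Proposition 13.** *GQC implies SQC.a and SQC.b.*

*Proof.* GQC.b gives $\rho(A)<1$, and hence SQC.a. With $B=\sum_{l=1}^{k-1}A^l$ and $A^\infty=0$,
$$\Lambda=(I-A^k)^{-1}(I+B)C,\qquad (I-A^k)^{-1}=\sum_{l\ge0}(A^k)^l\ge I.$$
If $k=1$, then $\Lambda\ge C$. If $k>1$, GQC.d implies that each non-zero column $c$ of $C$ satisfies
$$(I+B)c\ge\big(\min_ic_i-\|B\|_\infty\max_ic_i\big)\mathbf 1>0.$$
SQC.b follows in both cases. ∎

A positive diagonal change of variables acts on $A$ by a diagonal similarity and rescales the rows of $\Lambda$. It therefore preserves SQC, so SQC also covers the diagonally scaled uses of GQC in [5].

**Proposition 14.** *A pair satisfies SQC.a and SQC.c if $\rho(|A|)<1$, or if $\|A\|<1$, or if all principal minors of $I-A$ are positive.*

*Proof.* In the first two cases $\rho(A_{SS})<1$ for every $S$. In the third, $\det(uI+I-A_{SS})$ is a polynomial in $u$ with positive coefficients, so it has no root $u\ge0$. ∎

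Each of the five special conditions in [1, Section IV] gives either $A\ge0$ with $\rho(A)<1$, or $\|A\|_\infty<1$. All five thus imply the whole of SQC. When imposed on gradient pairs, they remain valid for non-smooth data, and for problem (2) without (H).

The following explicit test treats the positive part $A^+$ and the negative part $A^-=A^+-A$ separately.

**Proposition 15.** *A pair satisfies SQC if $C>0$ and $\|A^-\|_\infty<q(C)\,(1-\|A^+\|_\infty)$.*

*Proof.* Since $0<q(C)\le1$, we have $\|A\|_\infty<1$, and Proposition 14 applies. Let $c$ be a column of $C$. Put $u=\max_ic_i/(1-\|A^+\|_\infty)$ and $l=\min_ic_i-\|A^-\|_\infty u>0$. The contraction $\lambda\mapsto c+A\lambda$ maps $[0,u]^n$ into $[l,u]^n$. Its fixed point $(I-A)^{-1}c$ is therefore positive. ∎

This contains the test $\|A\|_\infty<q(C)/(1+q(C))$ of [1].

## V. Relaxations of the Fast-Lipschitz form

### A. More constraints than variables

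Suppose that each variable has finitely many constraints $x_i\le f_{ij}(x)$, where $f_0$ and all $f_{ij}$ are continuously differentiable. This is the first extension proposed in [1]. Put $f_i=\min_jf_{ij}$, and assume $f(\mathcal D)\subseteq\mathcal D$.

**Corollary 16.** *In Theorem 5 it is enough to verify SQC at $x$ for $C=\nabla f_0(x)$ and the matrices*
$$A=\big[\nabla f_{1j_1}(x)\ \cdots\ \nabla f_{nj_n}(x)\big],$$
*where each $j_i$ attains the minimum defining $f_i(x)$.*

*Proof.* If $f_i$ is differentiable at $x'$ and $j$ attains the minimum there, then $x'$ minimizes $f_{ij}-f_i$. Hence $\nabla f_i(x')=\nabla f_{ij}(x')$. Given a sequence as in Definition 4, pass to a subsequence along which the minimizing indices are constant. Its limit has the stated form. ∎

### B. General cones

The second question in [1] concerns the tradeoff between $\nabla f$ and the cone of admissible objective gradients. Theorems 5 and 12 identify this cone as $(I-\nabla f)\mathbb R^n_+$.

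The orderings themselves can also be changed. Let the constraint be $f(x)-x\in\mathcal K$ for a closed convex cone $\mathcal K$, and let the objective be ordered by a proper cone $\mathcal K_0$. Interpret (H) with $\mu$ ranging over the interior of the dual cone $\mathcal K_0^*$.

**Proposition 17.** *Assume SQC.a and (H). Suppose that $\Lambda^T$ maps $\mathcal K\setminus\{0\}$ into $\mathcal K_0\setminus\{0\}$ for every gradient pair at a feasible point of $\mathcal D$. Then $f_0(x^\star)-f_0(x)\in\mathcal K_0\setminus\{0\}$ for every feasible $x\ne x^\star$.*

*Proof.* Let $\hat x$ maximize $\mu^Tf_0$, and suppose that $s=f(\hat x)-\hat x\ne0$. Then $s^T\Lambda\mu>0$ on the compact set $\Sigma(\hat x)$. By (10) with $v=0$, we have $s^T\nabla\Phi\ge\gamma>0$ a.e. on a small ball around $-s$. The feasible point $h^{-1}(-(1-\tau)s)$ is then better than $\hat x$ for small $\tau>0$, a contradiction. So $x^\star$ is the only maximizer for every $\mu$ in the interior of $\mathcal K_0^*$. The claim follows because $\mathcal K_0^{**}=\mathcal K_0$. ∎

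### C. Problems without a bounding box

On the whole space, the sign of the multipliers characterizes optimality under all shifts of the constraints.

**Proposition 18.** *Let $f$ be Lipschitz and satisfy (4) on $\mathbb R^n$. For every $w\in\mathbb R^n$, the map $f+w$ has a unique fixed point $x^\star(w)$. The following are equivalent.*

1. *For every $w$ and every $x\le f(x)+w$, we have $f_0(x^\star(w))\ge f_0(x)$.*
2. *$(I-\nabla f)^{-1}\nabla f_0\ge0$ almost everywhere.*

*Proof.* By Lemma 7, $h$ is a bi-Lipschitz homeomorphism and $x^\star(w)=h^{-1}(w)$. Statement 1 says that the locally Lipschitz map $f_0\circ h^{-1}$ is order preserving. This holds exactly when its gradient is non-negative a.e. By the calculation (10), and since $h$ and $h^{-1}$ preserve null sets, that is statement 2. ∎

## VI. Examples

### A. Simple non-convex example

The example of [1, Section VI.A] is problem (2) with $\mathcal D=[0,1]^2$,
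$$f_0(x)=\begin{bmatrix}2x_1+x_2\\x_1+2x_2\end{bmatrix},\qquad f(x)=\frac12\begin{bmatrix}1+\alpha x_2^2\\1+\beta x_1^2\end{bmatrix}.$$
Let $|\alpha|,|\beta|<1$. Proposition 14 gives SQC.a and SQC.c, and
$$\Lambda=\frac1{1-\alpha\beta x_1x_2}\begin{bmatrix}2+\beta x_1&1+2\beta x_1\\1+2\alpha x_2&2+\alpha x_2\end{bmatrix}.$$
Only feasible points need to be checked. If $\alpha,\beta\le0$, they satisfy $x\le\frac12\mathbf 1$. If $\alpha<0<\beta$, they satisfy $x_1\le\frac12$ and hence $x_2\le(4+\beta)/8$. The case $\beta<0<\alpha$ is symmetric. The problem is therefore Fast-Lipschitz in the following ranges.

| Signs | Range reported in [1] | Theorem 5 |
|---|---|---|
| $\alpha,\beta\ge0$ | all | all |
| $\alpha,\beta\le0$ | $\alpha,\beta>-1/2$ | all |
| $\alpha<0<\beta$ | $\alpha>-1/3$ and $\beta<1/3$ | $\alpha\ge-4/(4+\beta)$ |

The certified part of the parameter square grows from about 37% to about 95%.

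### B. A non-smooth, non-contractive example

Let $\mathcal D=[-1,1]^2$, $f_0(x)=x_1+x_2$, $w\in[-1,0]^2$, and
$$f_1(x)=w_1+\min\{1,\,2[\min(x_2,-x_1)]^+\},\qquad f_2(x)=w_2+\min\{1,\,2[\min(x_1,-x_2)]^+\}.$$
The two non-constant terms are non-zero in disjoint open quadrants. The limiting gradients of $f$ are therefore
$$0,\qquad 2e_2e_1^T,\qquad 2e_1e_2^T,\qquad -2e_1e_1^T,\qquad -2e_2e_2^T.$$
Each is triangular with a non-positive diagonal, and all multipliers are at least $\frac13$. By Theorem 5, problem (2) is Fast-Lipschitz for every such $w$.

The eigenvalue $-2$ rules out contractivity in any norm. Moreover, both $2e_2e_1^T$ and $2e_1e_2^T$ occur at the origin, and their average has eigenvalue $1$. Clarke's generalized Jacobian of $h$ thus contains a singular matrix, so a convexified version of SQC would fail.

### C. Positive multipliers are not enough on a box

Let $\mathcal D=[-1,1]^2$, $u=x_1+x_2$, $d=x_1-x_2$ and $\omega=6\pi$. Define
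$$f(x)=\begin{bmatrix}\sin\omega u\\-\sin\omega u\end{bmatrix},\qquad f_0(x)=g(u)+d\cos\omega u,$$
where $g(0)=0$ and
$$g'(u)=2+\omega\Big[\tfrac14(2+u)^2+\sin^2\omega u-2\cos^2\omega u\Big].$$
The map $f$ is a $\frac12$-contraction in the norm $4\omega|u|+|d|$, with fixed point $0$. Since $(\nabla f)^2=0$, the multipliers are the two entries of $(I+\nabla f)\nabla f_0$, namely
$$2\pm\cos\omega u+\omega\Big[\tfrac14(2+u)^2+\sin^2\omega u-d\sin\omega u\Big].$$
On $\mathcal D$ we have $|d|\le2+u$, so the bracket is non-negative and both multipliers are at least $1$. Hence SQC.a and SQC.b hold on all of $\mathcal D$.

Nevertheless, the corner $(-1,-1)$ is feasible, and
$$f_0(-1,-1)=-\int_{-2}^0g'(u)\,du=2\pi-4>0=f_0(0).$$
So problem (2) is not Fast-Lipschitz. SQC.c fails at this corner, where $\partial f_1/\partial x_1=\omega>1$.

## VII. Conclusions and future work

The Fast-Lipschitz property follows from a spectral condition and the sign of the multipliers, both checked only on limiting gradients. One also needs either the assumption (H) of [1] or a spectral condition on the faces of the box. Smoothness, contractivity and monotonicity are unnecessary, and the multiplier condition admits no further pair.

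Two questions remain open.

- Condition SQC.c cannot be dropped from part 3 of Theorem 5, but we have not shown that it is the weakest possible boundary condition.
- The scheme (7) is synchronous, and our bound on its cost grows at least exponentially in $KL$. Cheaper or asynchronous schemes under SQC.a would make the non-contractive case more useful in networks.
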